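# Online Learning in Markovian Decision Processes with Lookahead: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Introduction

Consider the manager of a warehouse whose supplier publishes prices $k$ days in advance. An order placed today affects the stock for longer than $k$ days, so a part of every decision is still made blindly. How much is the price list worth, and how does its value grow with $k$?

We study this question in the online Markovian Decision Process (MDP) model of Even-Dar et al. (2009). The agent moves in a known MDP with $n$ states, action set $\mathcal A$ and uniform mixing time $\tau$. The losses change arbitrarily over $T$ steps, and the regret is measured against the best stationary policy. We add one feature: the agent sees the next $k$ loss functions before it acts.

For $k=0$, Zimin (2013) shows that O-REPS, an instance of the Proximal Point Algorithm, has regret $\mathcal O(\sqrt{\tau T\ln(n|\mathcal A|)})$; see also Dick et al. (2014). Lookahead has mostly been studied against the stronger benchmark of the offline optimum. For MDPs, Zhang et al. (2025) give a bound that decays exponentially in $k$ but is linear in $T$. For linear-quadratic control, Yu et al. (2020) show that a window of order $\ln T$ is necessary and sufficient for constant regret against that benchmark. Merlis (2024) and Merlis et al. (2024) consider lookahead on stochastic rewards in episodic problems. To our knowledge, the best guarantee available for our problem is the smaller of the bounds of Zimin and of Zhang et al., and no matching lower bound is known.

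Our starting point is a detail of Zimin (2013). As printed, Algorithm 6 there computes the policy of step $t$ from the loss of step $t$, although the text makes clear that the previous loss is meant. The literal version is the original proximal step of Martinet (1970). In the idealized setting of that thesis, where each policy is charged its stationary loss, this one step of lookahead is enough to remove the regret. In the actual MDP the state distribution lags behind the policy, and it is not clear what lookahead can do.

We show that for $n\ge3$ and $T\ge 2k+12\tau$ the worst-case minimax regret is

$$
\Phi=\begin{cases}
e^{-k/\tau}\sqrt{\tau T}, & k<n,\\[4pt]
e^{-k/\tau}\min\Big\{\sqrt{\tau T},\ \tau\big(1+\tfrac{n\tau}{k}\big)^{n-1}\Big\}, & k\ge n,
\end{cases}
$$

up to a factor between $C^{-n}$ and $C^n\ln|\mathcal A|$, where $C$ is an absolute constant. For MDPs of any fixed size, this determines the joint dependence on $T$, $\tau$ and $k$.

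The factor $e^{-k/\tau}$ does not need a small state space. A proximal point algorithm attains $\mathcal O(e^{-k/\tau}\sqrt{\tau T\ln(n|\mathcal A|)})$, which is optimal up to the logarithm whenever $n>k$. At $k\approx\frac12\tau\ln(T/\tau)$, for example, this is $\mathcal O(\tau\sqrt{\ln(n|\mathcal A|)})$, while both earlier bounds are still at least of order $\sqrt{\tau T}$.

The second term of the minimum puts the number of states in the exponent of the mixing time. For fixed $n$ and $n\le k\le\tau$, the regret grows as if there were no lookahead until it reaches $\tau^n/k^{n-1}$, and then it stops growing. We also deduce that, for a fixed action set, the window needed to bring the regret down to $\tau$ is $\Theta(\tau\min\{n,\ln(T/\tau)\})$, with constants independent of $n$.

Chapter 1 solves an auxiliary experts problem in which moving weight between experts takes time and has a price. Chapter 2 states the MDP problem, proves the two upper bounds, and then proves the matching lower bounds.

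# Chapter 1. Prediction with priced transfers

The problem of this chapter has no states. In Chapter 2 its experts will be the deterministic policies, and a transfer will steer probability from one stationary distribution to another. Inequalities, absolute values and the parts $u^+,u^-$ of a vector are taken componentwise.

## 1.1 The problem description

> **Parameters:** finite set of experts $\Pi$, delay $d\ge1$, scale $B>0$, margin $\Lambda\ge1$.
>
> The environment fixes losses $c_i\in[-B,2B]^\Pi$ and antisymmetric price matrices $H_i\in[-B,B]^{\Pi\times\Pi}$, of which only finitely many are nonzero.
>
> **for** $i=1,2,\dots$:
> 1. The learner sees $c_1,\dots,c_{i+d}$ and $H_1,\dots,H_{i+1}$.
> 2. The learner places an order $Y_i$.
> 3. The learner pays $\langle p_i,c_i\rangle+\langle Y_i,H_i\rangle$, where $p_i$ are its holdings.

*Figure 1.1: Prediction with priced transfers*

**Definition 1.1** (Orders and holdings). An order is a nonnegative matrix $Y$, where $Y(\pi,\sigma)$ is the weight moved from $\pi$ to $\sigma$. Put
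$$\operatorname{net}Y(\pi)=\sum_\sigma\big(Y(\sigma,\pi)-Y(\pi,\sigma)\big),\qquad \operatorname{vol}Y(\pi)=\sum_\sigma\big(Y(\sigma,\pi)+Y(\pi,\sigma)\big).$$
The holdings in round $j$ are $p_j=w_1+\sum_{i\le j-d}\operatorname{net}Y_i$, where $w_1$ is the uniform distribution and $Y_i=0$ for $i\le0$. The orders are *admissible* if
$$\Lambda\sum_{i=j-d+1}^{j}\operatorname{vol}Y_i\le p_j\qquad\text{for all }j\ge1.\tag{1.1}$$

Thus an order is delivered after $d$ rounds, and only a $1/\Lambda$ fraction of any holding may be in transit. Under (1.1) every $p_j$ is a probability vector.

## 1.2 Exponential weights with round trips

Write $H(w,u)=\sum_{\pi,\sigma}w(\pi)H(\pi,\sigma)u(\sigma)$. For a probability vector $w$ and a signed vector $u$, let $[w,u]$ be the order with entries $w(\pi)u^+(\sigma)+u^-(\pi)w(\sigma)$. For antisymmetric $H$, direct computation gives
$$\operatorname{net}[w,u]=u-\Big(\sum_\sigma u(\sigma)\Big)w,\quad \operatorname{vol}[w,u]=|u|+\|u\|_1w,\quad \langle[w,u],H\rangle=H(w,u).\tag{1.2}$$

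Moving one unit from $\pi$ to $\sigma$ in round $i$, and back in round $i+1$, costs
$$G_i(\pi,\sigma)=H_i(\pi,\sigma)+c_{i+d}(\sigma)-c_{i+d}(\pi)-H_{i+1}(\pi,\sigma).$$
This matrix is antisymmetric, bounded by $5B$, and known in round $i$. We run exponential weights (Cesa-Bianchi and Lugosi (2006)) on these costs. We also make small round trips to the experts for which they are profitable, and the profit pays for the second-order terms of the usual analysis.

> **Algorithm 1:** Exponential weights with round trips
>
> Set $\beta=1/(20d\Lambda)$ and $\eta=\beta/(50B)$.
>
> **for** $i=1,2,\dots$:
> 1. Compute $r_i(\sigma)=\sum_\pi w_i(\pi)G_i(\pi,\sigma)$.
> 2. Set $w_{i+1}(\sigma)=w_i(\sigma)e^{-\eta r_i(\sigma)}/Z_i$, where $Z_i$ normalizes.
> 3. Set $u_i(\sigma)=\beta w_i(\sigma)\,\mathbb I[r_i(\sigma)<0]$.
> 4. Place $Y_i=[w_i,w_{i+1}-w_i]+[w_i,u_i]+[w_{i-1},-u_{i-1}]$, omitting the last term for $i=1$.

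Let $g_i=\langle w_i,|r_i|\rangle$. Antisymmetry gives $\langle w_i,r_i\rangle=0$, so $\langle u_i,r_i\rangle=-\beta g_i/2$. By (1.2),
$$p_1=\dots=p_d=w_1,\qquad p_{i+d}=w_{i+1}+u_i-\|u_i\|_1w_i.\tag{1.3}$$

**Proposition 1.1.** *The orders of Algorithm 1 are admissible. Moreover, $\ln Z_i\le5\eta^2Bg_i$ and $\|w_{i+1}-w_i\|_1\le3\eta g_i$.*

*Proof.* We have $|\eta r_i|\le\beta/10\le1/200$. From $1+x\le e^x\le1+x+x^2$ for $|x|\le1$ we get $1\le Z_i\le1+5\eta^2Bg_i$. Next,
$$\|w_{i+1}-w_i\|_1\le\langle w_i,|e^{-\eta r_i}-Z_i|\rangle\le2\langle w_i,|e^{-\eta r_i}-1|\rangle\le3\eta g_i.$$

The ratios $w_{i+1}/w_i$ lie in $[e^{-\beta/5},e^{\beta/5}]$. Hence $|w_{i+1}-w_i|\le\beta w_i$, and weights at most $d$ rounds apart differ by a factor of at most $1.1$. By (1.2), the left side of (1.1) is at most $6.6\,d\Lambda\beta\,w_j\le w_j/2$. By (1.3), $p_j\ge(1/1.1-1.1\beta)w_j\ge w_j/2$. □

**Theorem 1.1.** *For every $\sigma\in\Pi$, Algorithm 1 satisfies*
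$$\sum_i\big(\langle p_i,c_i\rangle+\langle Y_i,H_i\rangle\big)\le\sum_ic_i(\sigma)+1000\,d\Lambda B\ln|\Pi|+(3d+1)B.$$

*Proof.* Put $S=\sum_i\|w_{i+1}-w_i\|_1$ and $g=\sum_ig_i$. By (1.2) and (1.3), the total payment equals
$$\sum_{j\le d}\langle w_1,c_j\rangle+\sum_i\Big(\langle w_{i+1},c_{i+d}\rangle+H_i(w_i,w_{i+1}-w_i)+G_i(w_i,u_i)\Big).$$
Since $G_i(w_i,u_i)=\langle u_i,r_i\rangle$, this is at most
$$2dB+\sum_i\langle w_i,c_{i+d}\rangle+3BS-\beta g/2.\tag{1.4}$$

Identify $\sigma$ with its unit vector. Summation by parts gives
$$\sum_ir_i(\sigma)=\sum_i\big(c_{i+d}(\sigma)-\langle w_i,c_{i+d}\rangle\big)+H_1(w_1,\sigma)+\sum_iH_{i+1}(w_{i+1}-w_i,\sigma).$$
The weight of $\sigma$ never exceeds 1, so $-\eta\sum_ir_i(\sigma)\le\ln|\Pi|+\sum_i\ln Z_i$. With Proposition 1.1, these two facts yield
$$\sum_i\langle w_i,c_{i+d}\rangle\le\sum_ic_i(\sigma)+(d+1)B+BS+\frac{\ln|\Pi|}{\eta}+5\eta Bg.$$
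Insert this into (1.4) and use $S\le3\eta g$. The coefficient of $g$ is at most $17\eta B-\beta/2<0$, and $1/\eta=1000\,d\Lambda B$. □

# Chapter 2. Markovian Decision Processes with lookahead

Both upper bounds split the window into two parts. The first part reduces the effective size of the losses, and the second is used to steer the state distribution. The lower bounds then show that neither use can be improved.

## 2.1 The problem description

An MDP $\langle\mathcal X,\mathcal A,P,P_1\rangle$ has $n=|\mathcal X|\ge2$ states, $|\mathcal A|\ge2$ actions, transition function $P$ and initial distribution $P_1$. A stationary stochastic policy $\pi$ induces a transition matrix $P^\pi$ on $\mathcal X$.

**Assumption 1.** *There is $\tau\ge1$ such that, with $\gamma=e^{-1/\tau}$, we have $\|(\mu-\mu')P^\pi\|_1\le\gamma\|\mu-\mu'\|_1$ for all policies $\pi$ and all distributions $\mu,\mu'$.*

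This is the mixing assumption of Even-Dar et al. (2009) and Zimin (2013). Note that $\tau\le1/(1-\gamma)\le2\tau$.

> **Parameters:** a known MDP, horizon $T$, window $k\ge0$.
>
> The environment fixes $\ell_1,\dots,\ell_T:\mathcal X\times\mathcal A\to[0,1]$. We set $\ell_t=0$ for $t>T$. The state $\mathbf x_1$ has law $P_1$.
>
> **for** $t=1$ **to** $T$:
> 1. The agent sees $\mathbf x_t$ and $\ell_1,\dots,\ell_{t+k-1}$.
> 2. The agent chooses $\mathbf a_t$, possibly at random, and pays $\ell_t(\mathbf x_t,\mathbf a_t)$.
> 3. The process moves to $\mathbf x_{t+1}\sim P(\cdot|\mathbf x_t,\mathbf a_t)$.

*Figure 2.1: Online learning in MDPs with lookahead*

The regret is $\mathcal R_T=\hat L_T-\inf_\pi L_T(\pi)$. Here $\hat L_T$ is the expected total loss of the agent, and $L_T(\pi)$ is that of the stationary stochastic policy $\pi$ started from $P_1$.

**Definition 2.1** (Minimax regret). For a given action set,
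$$\mathcal R^*(n,\tau,k,T)=\sup_{\text{MDP}}\ \inf_{\text{agent}}\ \sup_{\ell_1,\dots,\ell_T}\mathcal R_T,$$
where the first supremum runs over MDPs with $n$ states that satisfy Assumption 1.

For a signed measure $z$ on $\mathcal X\times\mathcal A$ and a function $V$ on $\mathcal X$, write
$$\operatorname{out}z(x)=\sum_az(x,a),\qquad \operatorname{in}z(y)=\sum_{x,a}z(x,a)P(y|x,a),\qquad PV(x,a)=\sum_yP(y|x,a)V(y).$$
Let $\operatorname{sp}V=\max V-\min V$ and $(\mu\otimes\pi)(x,a)=\mu(x)\pi(a|x)$.

Each policy $\pi$ has a unique stationary state distribution $\mu_\pi$, and we put $q_\pi=\mu_\pi\otimes\pi$. The $q_\pi$ are exactly the distributions $q$ with $\operatorname{in}q=\operatorname{out}q$. Each is a convex combination of the $q_\sigma$, $\sigma\in\Pi$, where $\Pi$ is now the set of deterministic policies (Derman (1970)).

## 2.2 Reshaped losses and plans

We first spend $h$ steps of the window on potential-based shaping (Ng et al. (1999)), with the $h$-step optimal value function as the potential. A related use of advantages in linear control appears in Foster and Simchowitz (2020).

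**Proposition 2.1.** *Let $h\ge0$ be an integer and $\varepsilon=\gamma^h$. There are functions $f_t$ on $\mathcal X\times\mathcal A$, determined by $\ell_t,\dots,\ell_{t+h}$ and zero for $t>T$, such that*
$$-\varepsilon\le\min_af_t(x,a)\le0\qquad\text{for all }x,t.\tag{2.1}$$
*Replacing $(\ell_t)$ by $(f_t)$ changes the expected total loss of every agent and every policy by the same constant.*

*Proof.* Let $\mathcal T_tV(x)=\min_a(\ell_t+PV)(x,a)$. Fix functions $V,V'$ and states $x\ne y$. There are actions $a,a'$ with
$$(\mathcal T_tV-\mathcal T_tV')(x)\le P(V-V')(x,a),\qquad(\mathcal T_tV-\mathcal T_tV')(y)\ge P(V-V')(y,a').$$
Assumption 1, applied to a policy that plays $a$ at $x$ and $a'$ at $y$, gives $\operatorname{sp}(\mathcal T_tV-\mathcal T_tV')\le\gamma\operatorname{sp}(V-V')$.

Put $V_t=\mathcal T_t\cdots\mathcal T_{t+h-1}0$, which is zero if $h=0$. Since $\operatorname{sp}(\mathcal T_{t+h}0)\le1$, we have $\operatorname{sp}(\mathcal T_tV_{t+1}-V_t)\le\varepsilon$. Let $\rho_t=\max_x(\mathcal T_tV_{t+1}-V_t)(x)$ and
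$$f_t(x,a)=\ell_t(x,a)+PV_{t+1}(x,a)-V_t(x)-\rho_t.$$
Then (2.1) holds. By telescoping, every expected total loss decreases by $\langle P_1,V_1\rangle+\sum_t\rho_t$. □

The $f_t$ may still have large positive values. We deal with these by letting the agent drop probability mass for free and create it at a small price. From now on $B=2\tau\varepsilon$.

**Definition 2.2** (Plan). A plan is any sequence $z=(z_t)_{t\ge1}$ of nonnegative measures on $\mathcal X\times\mathcal A$ with $\|z_t\|_1\le1$. With $z_0=0$, its cost is
$$\operatorname{cost}(z)=\sum_{t=1}^T\Big(\langle z_t,f_t\rangle+B\,\|(\operatorname{out}z_t-\operatorname{in}z_{t-1})^+\|_1\Big).$$

**Lemma 2.1** (Following a plan). *Suppose that $z_t$ and $f_t$ are determined by the losses visible at step $t$. Then there is an agent whose expected total loss under $(f_t)$ is at most $\operatorname{cost}(z)$.*

*Proof.* Let $\vartheta_t$ and $\nu_t$ be the laws of $\mathbf x_t$ and $(\mathbf x_t,\mathbf a_t)$. The agent can compute them recursively. At state $x$ it follows the plan with probability $\min\{1,\operatorname{out}z_t(x)/\vartheta_t(x)\}$, drawing an action in proportion to $z_t(x,\cdot)$. Otherwise it takes an action that minimizes $f_t(x,\cdot)$.

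Let $y_t$ be the part of $\nu_t$ that follows the plan. Then $y_t\le z_t$, and we put
$$D_t=\|z_t-y_t\|_1=\|(\operatorname{out}z_t-\vartheta_t)^+\|_1.$$
By (2.1),
$$\langle\nu_t,f_t\rangle\le\langle y_t,f_t\rangle\le\langle z_t,f_t\rangle+\varepsilon D_t.$$

The nonnegative measures $z_t-y_t$ and $\nu_t-y_t$ live on disjoint sets of states, so one stationary policy generates the actions of both. The second has mass at least $D_t$. Scale it down to a measure $y_t'$ of mass $D_t$. Assumption 1 gives
$$\|(\operatorname{in}z_t-\vartheta_{t+1})^+\|_1\le\|(\operatorname{in}(z_t-y_t-y_t'))^+\|_1\le\gamma D_t.$$
Hence $D_{t+1}\le\gamma D_t+\|(\operatorname{out}z_{t+1}-\operatorname{in}z_t)^+\|_1$, which also holds for $t=0$ with $D_0=0$. Summing and using $\varepsilon/(1-\gamma)\le B$ proves the claim. □

Take the zero plan and $h=k-1$. Every policy has loss at least $-\varepsilon T$ under $(f_t)$, so for $k\ge1$ we recover a receding-horizon bound of the type proved by Zhang et al. (2025):
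$$\mathcal R^*\le T\gamma^{k-1}.\tag{2.2}$$

## 2.3 Proximal Point Algorithm over state distributions

Let $b=\lceil\tau\rceil$, suppose $k\ge b$, and take $h=k-b$. Cut time into $N=\lceil T/b\rceil$ blocks of length $b$. The reshaped losses of a block are known when it starts.

For distributions $\mu,\mu'$ on $\mathcal X$, let $F_i(\mu,\mu')$ be the minimum of
$$\sum_{j=1}^b\langle z_j,f_{(i-1)b+j}\rangle+B\Big(\|(\operatorname{out}z_1-\mu)^+\|_1+\sum_{j=2}^b\|(\operatorname{out}z_j-\operatorname{in}z_{j-1})^+\|_1+\|(\mu'-\operatorname{in}z_b)^+\|_1\Big)$$
over nonnegative $z_1,\dots,z_b$ of mass at most 1. As a partial minimum of a convex function, $F_i$ is convex. It is $B/2$-Lipschitz in each argument for $\|\cdot\|_1$. Let $\varphi_i(\mu)=F_i(\mu,\mu)$, and let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence.

> **Algorithm 2:** Proximal Point Algorithm with lookahead
>
> Let $\mu_1$ be uniform and $\eta=B^{-1}\sqrt{8\ln n/N}$.
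>
> **for** $i=1,\dots,N$:
> 1. Compute $\mu_{i+1}=\operatorname{argmin}_\mu\big(\eta\varphi_i(\mu)+D(\mu\|\mu_i)\big)$.
> 2. Append a minimizer for $F_i(\mu_i,\mu_{i+1})$ to the plan, and follow it as in Lemma 2.1.

Both steps are convex programs of size polynomial in $n$, $|\mathcal A|$ and $\tau$.

**Theorem 2.1.** *If $k\ge\lceil\tau\rceil$ and $T\ge\tau$, Algorithm 2 satisfies*
$$\mathcal R_T\le15\,e^{-k/\tau}\big(\sqrt{\tau T\ln n}+4\tau\big).$$

*Proof.* By the triangle inequality at the block boundaries, the plan costs at most $B+\sum_iF_i(\mu_i,\mu_{i+1})$. The Lipschitz property and Pinsker's inequality give
$$F_i(\mu_i,\mu_{i+1})\le\varphi_i(\mu_{i+1})+\frac B2\|\mu_{i+1}-\mu_i\|_1\le\varphi_i(\mu_{i+1})+\frac{D(\mu_{i+1}\|\mu_i)}\eta+\frac{\eta B^2}8.$$
The three-point inequality for a proximal step on a convex function (Chen and Teboulle (1993)) states that, for every $\mu$,
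$$\eta\varphi_i(\mu_{i+1})+D(\mu_{i+1}\|\mu_i)\le\eta\varphi_i(\mu)+D(\mu\|\mu_i)-D(\mu\|\mu_{i+1}).$$
Summing with $\mu=\mu_\pi$, the plan costs at most $B+\sum_i\varphi_i(\mu_\pi)+B\sqrt{N\ln n/2}$.

To bound $\varphi_i(\mu_\pi)$, take for the $z_j$ the actual state-action laws of $\pi$ in block $i$. Only the two boundary penalties remain, and their sum is at most $B(\gamma^{(i-1)b}+\gamma^{ib})$. Over all blocks they add up to at most $3B$. Therefore $\mathcal R_T\le B(4+\sqrt{N\ln n/2})$. Finally, $N\le2T/\tau$ and $B\le2e^2\tau\gamma^k\le15\tau\gamma^k$. □

## 2.4 Bridges between stationary distributions

Let $d=n-1$. For a policy $\pi$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $P^\pi$ on the space of row vectors with sum zero. Assumption 1 gives $|\lambda_i|\le\gamma$. For an integer $s\ge1$, write $\prod_i(1-\lambda_i^sy)=\sum_{i=0}^da_iy^i$. The $a_i$ are real, $a_0=1$, and
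$$\sum_i|a_i|\le(1+\gamma^s)^d,\qquad\Big|\sum_ia_i\Big|\ge(1-\gamma^s)^d.\tag{2.3}$$
By the Cayley–Hamilton theorem,
$$\sum_{i=0}^da_i\,u(P^\pi)^{(d-i)s}=0\qquad\text{whenever }\sum_xu(x)=0.\tag{2.4}$$
We will also use that $|u|\le\mu_\pi$ implies $|uP^\pi|\le\mu_\pi$.

The next lemma cancels a transient by superposing delayed copies of it. This idea is familiar from deadbeat control and input shaping (Kalman (1960); Singer and Seering (1990)). We need it with a componentwise bound.

**Lemma 2.2** (Bridges). *Let $\Lambda=2(1+2\tau/s)^d$. For all $\pi,\sigma\in\Pi$ there are signed measures $e_t=e_t^{\pi\sigma}$, $1\le t\le ds$, of total mass zero, such that $e^{\sigma\pi}_t=-e^{\pi\sigma}_t$ and*
$$\operatorname{out}e_1=0,\qquad\operatorname{out}e_{t+1}=\operatorname{in}e_t\ \ (t<ds),\qquad\operatorname{in}e_{ds}=\mu_\sigma-\mu_\pi,\qquad|e_t|\le\Lambda(q_\pi+q_\sigma).$$

*Proof.* Choose a policy $\bar\pi$, depending only on the unordered pair, with $q_{\bar\pi}=(q_\pi+q_\sigma)/2$. Let $u=\mu_\sigma-\mu_\pi$, so that $|u|\le2\mu_{\bar\pi}$. Put $\omega_t=0$ for $t\le0$ and
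$$\omega_t=q_\sigma-q_\pi-\big(u(P^{\bar\pi})^{t-1}\big)\otimes\bar\pi\qquad\text{for }t\ge1.$$
Each $\omega_t$ has mass zero and satisfies $|\omega_t|\le2(q_\pi+q_\sigma)$. For $t\ge0$ we have $\operatorname{in}\omega_t=\operatorname{out}\omega_{t+1}=u-u(P^{\bar\pi})^t$.

With the coefficients $a_i$ of $\bar\pi$, define $e_t=\sum_ia_i\omega_{t-is}\big/\sum_ia_i$. Antisymmetry and the first two identities follow by linearity, and the third follows from (2.4). The bound follows from (2.3), since $(1+\gamma^s)/(1-\gamma^s)\le1+2\tau/s$. □

The regret we aim for can be much smaller than $\tau$. We therefore need multiplicative control of the transient of the comparator.

**Lemma 2.3.** *Let $M=n\lceil\tau\ln(5n)\rceil$. For every policy $\pi$ and every $t\ge0$,*
$$P_1(P^\pi)^t\ge\big(1-2^{-\lfloor t/M\rfloor}\big)\mu_\pi.$$

*Proof.* Let $r=M/n$ and $Q=(P^\pi)^r$, so that $\gamma^r\le1/(5n)$. For any distribution $\vartheta$, the measure $\zeta=\min(\vartheta Q,\mu_\pi)$ has mass $c\ge3/4$. The vector $u=\zeta-c\mu_\pi$ has sum zero and satisfies $|u|\le\mu_\pi$. By (2.3) and (2.4) with $s=r$,
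$$|uQ^d|\le\big((1+\gamma^r)^d-1\big)\mu_\pi\le\mu_\pi/4.$$
Hence $\vartheta Q^n\ge\zeta Q^d\ge\mu_\pi/2$. Thus $\vartheta Q^n$ is the average of $\mu_\pi$ and another distribution. Iterating and using the stationarity of $\mu_\pi$ proves the claim. □

## 2.5 A bound that does not depend on the horizon

Let $k\ge n$. Set
$$s=\min\{\lfloor k/n\rfloor,\lfloor\tau\rfloor\},\qquad h=k-ns,$$
and cut time into blocks $I_j=\{(j-1)s+1,\dots,js\}$. When block $j$ starts, the reshaped losses are known up to the end of block $j+d$.

We now define an instance of the problem of Chapter 1, with $\Lambda$ as in Lemma 2.2. Its losses are
$$c_j(\pi)=\min\Big\{2B,\ \sum_{t\in I_j}\langle q_\pi,f_t\rangle\Big\}.$$
They are at least $-s\varepsilon\ge-B$. Call block $j$ *bad* for $\pi$ if the sum exceeds $2B$.

The cost of a bridge started in block $i$ is
$$\hat H_i(\pi,\sigma)=\sum_{t=1}^{ds}\langle e_t^{\pi\sigma},f_{(i-1)s+t}\rangle.$$
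Call the triple $(i,\pi,\sigma)$ *obstructed* if one of the blocks $i,\dots,i+d-1$ is bad for $\pi$ or for $\sigma$. In that case set $H_i(\pi,\sigma)=0$. Otherwise let $H_i(\pi,\sigma)$ be $\hat H_i(\pi,\sigma)$ clipped to $[-B,B]$. The matrices $H_i$ are antisymmetric, and the information required in Figure 1.1 is available when block $i$ starts.

Call a triple *bridged* if it is not obstructed and $\hat H_i(\pi,\sigma)\le B$.

> **Algorithm 3:** Exponential weights with bridges
>
> **for** each block $j=1,2,\dots$:
> 1. Run round $j$ of Algorithm 1 to obtain $p_j$ and $Y_j$.
> 2. For $t\in I_j$, set
> $$z_t=\sum_{\pi:\ j\text{ not bad for }\pi}p_j(\pi)q_\pi+\sum_{\substack{(i,\pi,\sigma)\text{ bridged}\\ j-d<i\le j}}Y_i(\pi,\sigma)\,e^{\pi\sigma}_{t-(i-1)s}.$$
> 3. Follow $z_t$ as in Lemma 2.1.

**Lemma 2.4.** *The sequence $z$ is a plan, and*
$$\operatorname{cost}(z)\le B+\sum_j\big(\langle p_j,c_j\rangle+\langle Y_j,H_j\rangle\big).$$

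*Proof.* A bridge that is active in block $j$ involves only policies for which $j$ is not bad. So $z_t\ge0$ by (1.1) and Lemma 2.2. Bridges have mass zero, so $\|z_t\|_1\le1$.

Inside a block we have $\operatorname{out}z_t=\operatorname{in}z_{t-1}$. The penalty at $t=1$ is at most $B$. At the first step $t$ of a block $j\ge2$,
$$\operatorname{out}z_t-\operatorname{in}z_{t-1}=\sum_{(j-d,\pi,\sigma)\text{ not bridged}}Y_{j-d}(\pi,\sigma)(\mu_\sigma-\mu_\pi)+\sum_{\pi:\ j-1\text{ bad}}p_{j-1}(\pi)\mu_\pi-\sum_{\pi:\ j\text{ bad}}p_j(\pi)\mu_\pi.$$
The rest of the cost is therefore at most the sum of the following contributions.

1. A holding in a block that is not bad contributes $p_j(\pi)c_j(\pi)$.
2. A holding in a bad block contributes $Bp_j(\pi)=p_j(\pi)c_j(\pi)-Bp_j(\pi)$.
3. A bridged triple contributes $Y_i(\pi,\sigma)\hat H_i(\pi,\sigma)\le Y_i(\pi,\sigma)H_i(\pi,\sigma)$.
4. A triple that is neither bridged nor obstructed contributes $BY_i(\pi,\sigma)=Y_i(\pi,\sigma)H_i(\pi,\sigma)$.
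5. An obstructed triple contributes $BY_i(\pi,\sigma)$, while its price is zero.

Charge each obstructed triple to one pair of a policy and a bad block that obstructs it. By (1.1) and $\Lambda\ge1$, the pair $(\pi,j)$ is charged at most $Bp_j(\pi)$ in total. The saving in item 2 covers this. □

**Lemma 2.5.** *The expected total loss of any stationary stochastic policy under $(f_t)$ is at least*
$$\min_{\sigma\in\Pi}\sum_jc_j(\sigma)-6n^2\Lambda B.$$

*Proof.* Let $\nu_t$ be the state-action laws of the policy $\pi$, and write $q_\pi=\sum_\sigma\theta(\sigma)q_\sigma$ with $\theta$ a distribution on $\Pi$. Put $\delta_j=2^{-\lfloor(j-1)s/M\rfloor}$. By Lemma 2.3, for $t\in I_j$ the measure $\nu_t-(1-\delta_j)q_\pi$ is nonnegative, and it has mass $\delta_j$. Since $f_t\ge-\varepsilon$,
$$\sum_{t\in I_j}\langle\nu_t,f_t\rangle\ge(1-\delta_j)\langle\theta,c_j\rangle-\delta_js\varepsilon\ge\langle\theta,c_j\rangle-3B\delta_j.$$
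Finally, $s\le M\le2n^2\tau$ and $\Lambda\ge4\tau/s$ give $\sum_j\delta_j\le4M/s\le2n^2\Lambda$. □

**Theorem 2.2.** *If $k\ge n$, then for every $T$ Algorithm 3 satisfies*
$$\mathcal R_T\le1000\,n^2\,14^n\ln|\mathcal A|\cdot e^{-k/\tau}\,\tau\Big(1+\frac{n\tau}k\Big)^{n-1}.$$

*Proof.* Combine Lemmas 2.1, 2.4 and 2.5 with Theorem 1.1, where $\ln|\Pi|=n\ln|\mathcal A|$. This gives
$$\mathcal R_T\le1000\,dn\Lambda B\ln|\mathcal A|+(3d+2)B+6n^2\Lambda B\le1100\,n^2\Lambda B\ln|\mathcal A|.$$
Since $s\le\tau$, we have $B\le2e^n\tau\gamma^k$. Since $s\ge\frac12\min\{k/n,\tau\}$, we have $\Lambda\le2\cdot5^{n-1}(1+n\tau/k)^{n-1}$. It remains to note that $5e\le14$. □

## 2.6 Lower bounds

Let $\alpha=1-\gamma\le1/\tau$. Every MDP in this section starts in a state $0$. At each step it is reset to $0$ with probability $\alpha$, so Assumption 1 holds. We describe only the transitions that occur without a reset. To reach the required size, we add unreachable states that lead to $0$ and duplicate an action.

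The losses are drawn at random before the interaction. It suffices to bound the regret averaged over this draw.

**Lemma 2.6.** *If $n\ge3$, $k\ge1$ and $T\ge k+\tau$, then $\mathcal R^*\ge\tau\gamma^k/4$.*

*Proof.* Use the states $0,+1,-1$ and the actions $\pm1$. At $0$, action $a$ leads to state $a$. The other two states stay where they are. Let $\xi$ be a uniform sign. Put $\ell_t=0$ for $t\le k$ and $\ell_t(x,a)=\mathbb I[x=\xi]$ afterwards.

The policy that always plays $-\xi$ has zero loss. The first action of the agent is independent of $\xi$, so its expected loss is at least $\frac12\sum_{t=k+1}^T\gamma^{t-1}\ge\tau\gamma^k/4$. □

To accumulate regret over time, the environment must put the loss where the agent can hardly react to it within the window.

**Definition 2.3** (Delay line). A delay line of length $d\ge1$ has states $0,\dots,d$ and actions *wait* and *go*. Waiting at $0$ keeps the state at $0$. In every other case a state $i<d$ advances to $i+1$ with probability $\theta_i$ and otherwise stays. State $d$ stays. The line is *slow* if every $\theta_i$ equals $\alpha$. It is *fast* if $\theta_{d-1}=\alpha$ and the other $\theta_i$ equal 1.

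Let $m$ be the stationary probability of state $d$ under the policy *go*. Balancing the flow into and out of each set $\{i+1,\dots,d\}$ gives
$$m=\prod_{i<d}\frac{\gamma\theta_i}{\alpha+\gamma\theta_i}.$$
Thus $m\ge\gamma^d/2$ for the fast line, and $m\ge4^{-d}$ for the slow line.

**Lemma 2.7.** *Let $k\ge1$ and $d\le n-1$. Consider either a fast line with $d\ge k$, for which we set $\lambda=0$, or a slow line, for which we set $\lambda=\binom{k-1}d\alpha^d$. If an integer $N\ge1$ satisfies*
$$12\lambda\sqrt N\le m\qquad\text{and}\qquad\lceil\tau\ln(2/m)\rceil+N\lceil\tau\rceil\le T,$$
*then $\mathcal R^*\ge\tau m\sqrt N/48$.*

*Proof.* Let $b=\lceil\tau\rceil$ and $v(x)=\mathbb I[x=d]$. Put $t_i=\lceil\tau\ln(2/m)\rceil+1+(i-1)b$, and draw independent uniform signs $\xi_1,\dots,\xi_N$. For $0\le j<b$, set
$$\ell_{t_i+j}(x,a)=\frac12+\frac{\xi_i}4\Big((b-j)v(x)-(b-j-1)Pv(x,a)\Big).$$
At all other steps set $\ell_t=1/2$. The last stage of the line is slow, so $|v(x)-Pv(x,a)|\le\alpha$. The bracket is therefore at most $1+(b-1)\alpha\le2$ in absolute value, and the losses lie in $[0,1]$.

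Conditionally on the signs, the expected brackets telescope. The expected total loss of any agent is then
$$\frac T2+\frac b4\sum_{i=1}^N\xi_i\,\mathbb P[\mathbf x_{t_i}=d\mid\xi].\tag{2.5}$$
In effect, bounded losses have simulated a loss of order $\tau$ at the single step $t_i$.

We first bound the loss of the agent. Generate the transitions with independent reset coins and independent advance coins of bias $\alpha$, one of each per step. Let $t'=\max\{1,t_i-k+1\}$. Actions before step $t'$ are chosen without seeing $\xi_i$, so the pair formed by $\mathbf x_{t'}$ and all the coins is independent of $\xi_i$.

Consider the event that $\mathbf x_{t_i}=d$ and state $0$ is not visited during $[t',t_i]$. Actions matter only at $0$, so this event is determined by $\mathbf x_{t'}$ and the coins. It is therefore independent of $\xi_i$. Any other way of having $\mathbf x_{t_i}=d$ needs $d$ advances within at most $k-1$ transitions, which has probability at most $\lambda$. Hence $\mathbb E[\xi_iv(\mathbf x_{t_i})]\ge-\lambda$, and the mean of (2.5) is at least $T/2-b\lambda N/4$.

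Now consider the comparators. The policy *wait* has loss $T/2$. Under *go*, the probabilities $m_i=\mathbb P[\mathbf x_{t_i}=d]$ satisfy $m_i\ge m-\gamma^{t_i-1}\ge m/2$. The better of the two policies has mean loss $T/2-\frac b8\mathbb E|\sum_i\xi_im_i|$. Khintchine's inequality (Szarek (1976)) gives $\mathbb E|\sum_i\xi_im_i|\ge(\frac12\sum_im_i^2)^{1/2}$. Therefore
$$\mathcal R^*\ge\frac b4\Big(\frac{m\sqrt N}6-\lambda N\Big)\ge\frac{\tau m\sqrt N}{48}.\qquad\square$$

**Theorem 2.3.** *Let $n\ge3$ and $T\ge2k+12\tau$, and let $\Phi$ be as in the Introduction. If $k<n$, then $\mathcal R^*\ge\Phi/576$. If $k\ge n$, then $\mathcal R^*\ge144^{-n}\Phi/12$.*

*Proof.* Suppose $k<n$. Take the fast line of length $d=\max\{k,1\}$, and give the agent the window $d$. Then $m\ge\gamma^k/6$ and $\lceil\tau\ln(2/m)\rceil\le k+4\tau$. Lemma 2.7 applies with
$$N=\Big\lfloor\frac{T-k-4\tau}{\lceil\tau\rceil}\Big\rfloor\ge\frac T{4\tau},$$
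and it gives $\mathcal R^*\ge\gamma^k\sqrt{\tau T}/576$.

Suppose $k\ge n$. Write $\Phi=\tau\gamma^kU$, where
$$U=\min\big\{\sqrt{T/\tau},\ (1+n\tau/k)^{n-1}\big\}.$$
If $U\le36^n$, the claim follows from Lemma 2.6.

Otherwise $n\tau\ge k$. With $d=n-1$ this gives $U\le(2n\tau/k)^d\le(3d\tau/k)^d$. The slow line of length $d$ then has
$$\lambda\le\Big(\frac{ek}{d\tau}\Big)^d\le\frac{9^d}U.$$
Take $N=\lceil U/36^n\rceil^2$, so that $\sqrt N\le2U/36^n$. Then $12\lambda\sqrt N\le24\cdot9^d/36^n\le4^{-d}\le m$. Since $T\ge\tau U^2>36^{2n}\tau$, we also have
$$\lceil\tau\ln(2/m)\rceil+N\lceil\tau\rceil\le3n\tau+8\tau U^2/36^{2n}\le T.$$
Lemma 2.7 gives $\mathcal R^*\ge\tau4^{-d}36^{-n}U/48=144^{-n}\tau U/12$. □

## 2.7 The minimax regret

We can now combine the bounds.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for all $n\ge3$, $\tau\ge1$, $k\ge0$ and $T\ge2k+12\tau$,*
$$C^{-n}\,\Phi\le\mathcal R^*(n,\tau,k,T)\le C^n\ln|\mathcal A|\ \Phi.$$
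*If $k<n$, then moreover $\Phi/C\le\mathcal R^*\le C\sqrt{\ln(n|\mathcal A|)}\,\Phi$.*

*Proof.* The lower bounds are Theorem 2.3. We claim that, for every $k$,
$$\mathcal R^*=\mathcal O\Big(e^{-k/\tau}\sqrt{\tau T\ln(n|\mathcal A|)}\Big).$$
For $k\ge\lceil\tau\rceil$ this is Theorem 2.1. For smaller $k$ we have $e^{-k/\tau}\ge1/e$, and the agent can ignore the window and run O-REPS. By Theorem 2.4 of Zimin (2013), its regret under Assumption 1 is at most $2\sqrt{T(2+\tau)\ln(n|\mathcal A|)}+4(1+\tau)$, which proves the claim. For $k\ge n$, take the better of this bound and that of Theorem 2.2. □

The factor $C^n$ disappears when we ask how long the window must be.

**Corollary 2.1.** *Let $k^*$ be the least $k$ with $\mathcal R^*(n,\tau,k,T)\le\tau$. There are absolute constants $c',C'>0$ such that, for $n\ge3$ and $T\ge C'\tau$,*
$$c'\tau\min\{n,\ln(T/\tau)\}\le k^*\le C'\tau\min\{n+\ln\ln|\mathcal A|,\ \ln(T/\tau)\}.$$

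*Proof.* By (2.2), any $k\ge1+\tau\ln(T/\tau)$ suffices. For $k\ge n\tau$, Theorem 2.2 gives $\mathcal R^*\le1000\,n^2\,28^n\ln|\mathcal A|\,\tau e^{-k/\tau}$. Together these prove the upper bound.

The MDPs of Section 2.6 can be padded, so Theorem 2.3 applies with any $3\le n'\le n$ in place of $n$. Take $n'=\min\{n,\lfloor\delta\ln(T/\tau)\rfloor\}$ for a small absolute constant $\delta\in(0,1)$, and let $k\le\delta n'\tau$. If $C'$ is large enough, then $n'\ge3$ and $T\ge2k+12\tau$. Hence
$$\mathcal R^*\ge\tau(eC)^{-n'}\min\big\{e^{n'/(2\delta)},\ \delta^{-(n'-1)}\big\}.$$
For small enough $\delta$ this exceeds $\tau$, so $k^*>\delta n'\tau$. □

# Conclusion

We determined the minimax regret of uniformly mixing online MDPs with lookahead, up to factors that depend only on the numbers of states and actions.

First, a window of length $k$ multiplies the O-REPS rate by $e^{-k/\tau}$. A proximal point algorithm over state distributions attains this rate with only logarithmic dependence on the number of states.

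Second, for $k\ge n$ the regret levels off at $e^{-k/\tau}\tau(1+n\tau/k)^{n-1}$. In the upper bound this is the price of steering between stationary distributions within the window. In the lower bound it comes from a delay line that the agent can rarely cross in time.

Two questions remain open. The base of the factor $C^n$ between our bounds is not determined. Also, Algorithm 3 keeps a weight for every deterministic policy, and we do not know whether its guarantee can be attained in polynomial time.

# Bibliography

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

C. Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

T. Dick, A. György, and C. Szepesvári. Online learning in Markov decision processes with changing cost sequences. *ICML*, 2014.

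E. Even-Dar, S.M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

D.J. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020. arXiv:2003.00189.

R.E. Kalman. On the general theory of control systems. *Proceedings of the First IFAC Congress*, 1960.

B. Martinet. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4:154–158, 1970.

N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.

N. Merlis, D. Baudry, and V. Perchet. The value of reward lookahead in reinforcement learning. arXiv:2403.11637, 2024.

A.Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

N.C. Singer and W.P. Seering. Preshaping command inputs to reduce system vibration. *Journal of Dynamic Systems, Measurement, and Control*, 112(1):76–82, 1990.

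S.J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman. The power of predictions in online control. *NeurIPS*, 2020. arXiv:2006.07569.

Z. Zhang, Y. Nakahira, and G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *Transactions on Machine Learning Research*, 2025. arXiv:2409.08434.

A. Zimin. *Online Learning in Markovian Decision Processes*. Master's thesis, Central European University, 2013.
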